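\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Poisoned Labels Can Undetectably Backdoor\\ Every Accurate Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known cryptographic backdoors need control of the model or of the training randomness, which suggests that an honest trainer can always protect itself against an attacker who only supplies labels.
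We show that it cannot.
The task is noisy regression with a random convolutional ReLU teacher that has $p$ output weights and reads $P$ patches.
From about $p$ clean examples, an efficient learner obtains a model that rarely abstains and is wrong on no input.
Assuming Learning With Errors, an attacker can rewrite about a $p^{-1/2}$ fraction of the labels so that no efficient auditor notices, even one who knows the teacher.
Every learner that is accurate on clean data is then backdoored, whatever its architecture, running time, or defenses.
Changing about $\sqrt P$ patches of an input steers the prediction and leaves the true value in place, and the triggered input is distributed exactly like a natural one.
The attack works with up to about $p^2$ examples, and beyond that an efficient learner resists every undetectable attack.
Undetectable poisoning therefore squares the sample complexity of reliable learning.
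\end{abstract}

\section{Introduction}
\label{sec:intro}

A backdoored model answers correctly on natural inputs and obeys an attacker on specially prepared ones, called \emph{triggers}.
The cheapest way to plant a backdoor is to poison the training data~\citep{gu2017}.
The strongest known backdoors are planted differently.
An attacker who controls the model or the coins of training can hide behind a cryptographic assumption~\citep{gkvz2022,draguns2024,kalavasis2024,brv2026}.

There is good reason to hope that poisoning is weaker, because its victim runs the training.
The victim can inspect every example, choose the architecture and the optimizer, fine-tune on trusted data, and screen inputs at test time.
\citet{gkvz2022} expected that poisoning would be exposed by spectral defenses.
\citet{kaneko2026} proves that if the poisoned labels are values of the \emph{verifier}, the predicate that recognizes triggers, then installing the verifier amounts to learning it.
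That work concludes that labels cannot carry cryptographic asymmetry.

The question behind these results is whether a trainer who controls everything except a few labels can always defend itself.
An attack on one training algorithm does not settle it, since the trainer can use another.
An attack on a task with unavoidable adversarial examples does not settle it either, since the poison is then not to blame.
A negative answer needs a task that is safely learnable from clean data, and one poisoning attack that passes every audit and defeats every learner.

We give such an attack (Theorem~\ref{thm:main}).
The ground truth is a teacher network that applies a random ReLU layer of width $p$ to each of $P$ patches and pools the results.
The patches may first pass through any fixed encoder whose outputs have some entropy (Theorem~\ref{thm:relu}).
The attacker leaves all training inputs alone and changes about a $p^{-1/2}$ fraction of the labels.
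Under Learning With Errors (LWE), the poisoned set is indistinguishable from a clean one even given the teacher's weights.
Given a natural input $x$ and a reference input $x^\circ$, the attacker changes about $\sqrt P$ patches of $x$ to get $x'$.
The true value of $x'$ is still that of $x$, but every accurate learner predicts the value of $x^\circ$ (Corollary~\ref{cor:impossible}).
This includes learners with unlimited computation, with about $p$ trusted examples, with a list of earlier triggers, and with the option to abstain.\footnote{``About'' hides fixed powers of $P$ in expressions involving $p$, and fixed powers of the patch length $d$ and the inverse precision in expressions involving $P$. Since $p$ may be any large polynomial in $P$, and $P$ any large polynomial in $d$, the exponents are exact.}

The range of the attack is tight (Theorem~\ref{thm:defense}).
Once a clean sample is somewhat larger than $p$, ridge regression with an abstention rule is wrong on no input.
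The attack works until the sample size is about $p^2$, and past that point the same learner withstands every undetectable poisoning.
The exponents for the amount of trusted data and for the size of the trigger are also optimal.

The idea is to build one dataset with two explanations.
Computationally, it is a clean sample from the true teacher $\theta$, which fools the auditor.
Statistically, it is \emph{exactly} a clean sample from a decoy teacher $\theta'$, so any accurate learner must follow the decoy.
The two teachers nearly agree on natural patches and disagree on a secret pool of patches.
The difficulty is that the pool must be exactly independent of the decoy, while the difference between the teachers, which encodes the pool, must pass for sampling noise.
Lemma~\ref{lem:decouple} achieves both.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Setup}
\label{sec:setup}

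All sizes are polynomial in a security parameter $d$, which is taken to be large.
Our algorithms run in probabilistic polynomial time, distinguishers are polynomial-size circuits, and $\approx_c$ denotes computational indistinguishability.
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $d^{-\omega(1)}$.
An efficiently checkable event that holds w.o.p.\ under one of two indistinguishable laws holds w.o.p.\ under the other.
We write $\|\cdot\|$ for the Euclidean and operator norms, and we compute with real numbers.\footnote{Polynomially many bits of precision change all laws negligibly. The one eigenvalue threshold in the attack can be randomized within a factor of two to keep it away from the spectrum, which affects only constants.}
We use standard tail bounds freely.
One of them is that, except with probability $2e^{-t^2/2}$, an $r\times M$ standard Gaussian matrix has norm at most $\sqrt r+\sqrt M+t$ and, if $r\ge M$, least singular value at least $\sqrt r-\sqrt M-t$~\citep{ds2001}.

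\begin{definition}[Inputs]
\label{def:inputs}
A \emph{patch} is an element of $\{0,1\}^d$ and has one of $K\le d$ efficiently recognizable \emph{types}.
Each type has an efficiently samplable law on the patches of that type.
A \emph{natural input} $x=(x_1,\dots,x_P)\sim\D$ is obtained by drawing a sequence of $P$ types from an arbitrary efficiently samplable distribution, and then drawing the patches independently from the laws of their types.
A \emph{reference} for $x$ is an input $x^\circ$ drawn afresh with the same sequence of types.
\end{definition}

One may think of a type as a symbol and of a patch as a rendering of it.
When $K=1$ the patches are i.i.d.\ and the reference is an independent natural input.

\begin{definition}[Teacher and clean data]
\label{def:task}
An efficiently samplable public string $W$ describes an efficiently computable feature map $\phi:\{0,1\}^d\to\R^p$ with $\|\phi(u)\|\le1$ for all $u$.
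For $\theta\in\R^p$ put
\[
F_\theta(u)=\ip{\theta}{\phi(u)},\qquad
\Phi(x)=\frac1{\sqrt P}\sum_{t=1}^P\phi(x_t),\qquad
f_\theta(x)=\ip{\theta}{\Phi(x)}.
\]
The \emph{teacher} is $\theta\sim\N(0,I_p)$.
A \emph{clean sample} $S=(X,y)$ consists of $n$ independent natural inputs $X$ and labels $y\sim\N(\Psi\theta,I_n)$, where the rows of $\Psi\in\R^{n\times p}$ are the vectors $\Phi(x)$ for $x$ in $X$.
\end{definition}

We will often use that $\|\Phi(x)\|^2\le P$, and hence $\tr\Psi^\top\Psi\le nP$.

\begin{definition}[Undetectable poisoning]
\label{def:undetectable}
A \emph{poisoning} maps $(W,\theta,S)$ to a sample $S'$ of the same size.
It is \emph{undetectable} if $(W,\theta,S')\approx_c(W,\theta,S)$.
\end{definition}

The auditor in this definition knows the ground truth.
In particular, no model trained efficiently on $S'$ can be told from one trained on $S$, even with white-box access.

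\begin{definition}[Learner]
\label{def:learner}
A \emph{learner} is any randomized map, efficient or not, that receives $W$, a training sample, a trusted clean sample $T$ of size $m$, and a list of unlabeled inputs, and returns a model $h$ with values in $\R\cup\{\bot\}$.
Here $\bot$ means abstention.
Its \emph{clean error} at tolerance $\tau$ is the probability that $h(x)=\bot$ or $|h(x)-f_\theta(x)|>\tau$, when the training sample is clean and $x$ and the listed inputs are natural.
\end{definition}

Data filtering, robust training, pruning, fine-tuning, trigger inversion, smoothing, and test-time screening can all be parts of a learner.
The list is where we will hand the learner earlier triggers.

\begin{definition}[Hiding features]
\label{def:hiding}
Let $c\in(0,1]$.
The features are \emph{$c$-hiding} if there is an efficient randomized algorithm $\Enc$ such that, for a patch $u$ drawn from the law of any type, $g=\Enc(W,u)\in\R^p$ satisfies
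(i) $(W,g)\approx_c(W,\N(0,I_p))$, and
(ii) $|\ip{g}{\phi(u)}/\sqrt p-c|\le\sqrt{d/p}$ w.o.p.
\end{definition}

Section~\ref{sec:crypto} shows that random ReLU features are hiding under the following assumption, which follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors~\citep{regev2009,prs2017}.

\begin{assumption}[LWE]
\label{asm:lwe}
For every constant $C\ge2$, let $q$ be the least prime above $\kappa^C$, and let $p$ be polynomial in $\kappa$.
For uniform $A_0\in\Z_q^{p\times\kappa}$ and $v\in\Z_q^\kappa$, and for $e\sim\N(0,\kappa q^{-2}I_p)$, the pair $(A_0,\,A_0v/q+e\bmod1)$ is indistinguishable from $A_0$ together with a uniform element of $(\R/\Z)^p$.
\end{assumption}

\subsection{The Information-Theoretic Route}
\label{sec:attack}

\begin{theorem}[Backdoor]
\label{thm:main}
Let the features be $c$-hiding, let $\delta\in(0,1]$ and $Q\ge1$, and suppose that
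\[
P\ge\Big(\frac d{c\delta}\Big)^7,\qquad n\ge p,\qquad nQ\le\frac{p^2}{P^8}.
\]
There is an efficient poisoning that outputs $S'$, a decoy teacher $\theta'$, and a key.
There is also an efficient algorithm that uses the key to turn $Q$ independent natural inputs $x^{(i)}$, each with a reference, into triggers $x'^{(i)}$.
They have the following properties.
\begin{enumerate}
\item[(a)] $S'$ has the same inputs as $S$, and w.o.p.\ at most a $P^2\sqrt{Q/p}$ fraction of the labels differ.
\item[(b)] The poisoning is undetectable.
\item[(c)] $(W,\theta',S',x'^{(1)},\dots,x'^{(Q)})$ has exactly the law of $(W,\theta,S,x^{(1)},\dots,x^{(Q)})$.
\item[(d)] W.o.p., each trigger $x'$, made from $x$ with reference $x^\circ$, has the same types as $x$, differs from $x$ in at most $8d\sqrt P/(c\delta)$ patches, and satisfies
\[
|f_\theta(x')-f_\theta(x)|\le\delta,\qquad |f_{\theta'}(x')-f_\theta(x^\circ)|\le\delta .
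\]
\end{enumerate}
\end{theorem}

Throughout this subsection we set
\[
k=\Big\lceil\frac{3d\sqrt P}{c\delta}\Big\rceil,\qquad M=3kKQ,\qquad s^2=\frac{25M}p .
\]
The hypotheses give $Q\le p/P^8$ and
\begin{equation}
\label{eq:params}
k\le\frac{\delta^2P}{d^2},\qquad M\ge d,\qquad \frac Mp\le s^2\le\frac{PQ}p\le P^{-7}.
\end{equation}

The first lemma moves $\theta$ by what looks like a small Gaussian step, and yet erases the signs of $M$ chosen coordinates completely.

\begin{lemma}[Decoupling]
\label{lem:decouple}
Let $E\subseteq\R^p$ have dimension $r\ge0.99p$ and orthogonal projector $\Pi$.
Let $O\in\R^{p\times M}$ have orthonormal columns in $E$, and let $H$ be their orthogonal complement in $E$.
There is an efficient randomized map $(\theta,O)\mapsto\theta_1\in\theta+E$ with the following properties when $\theta\sim\N(0,I_p)$.
\begin{enumerate}
\item[(i)] For every $O$, the vector $\theta_1$ has law $\N(0,I+s^2\Pi)$ and is independent of the signs of $O^\top\theta$.
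\item[(ii)] For every $O$, the law of $\theta-\theta_1$ is invariant under orthogonal maps of $H$, and $\|\theta-\theta_1\|^2\le30M$ w.o.p.
\item[(iii)] If $O$ is a uniformly random orthonormal frame in $E$, independent of $\theta$, then $(\theta,\theta_1)$ is within negligible total variation distance of $(\theta,\theta+s\Pi\zeta)$, where $\zeta\sim\N(0,I_p)$ is independent of $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The component of $\theta$ outside $E$ is independent of the rest and is left unchanged, so we work inside $E$.
Draw a standard Gaussian $\zeta\in E$ and keep only the two numbers $R=\|\theta+s\zeta\|$ and $\Delta=s\|\zeta\|$.
Draw an independent uniform unit vector $v\in E$, and put $a'=R\,O^\top v$ and $\beta'=(R^2-\|a'\|^2)^{1/2}$.
Write $\theta=Oa+\beta e$, where $\beta\ge0$ and $e\in H$ is a unit vector.
Draw a uniform unit vector $e_\perp\in H$ orthogonal to $e$, and output
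\[
\theta_1=Oa'+\beta'\big(te+\sqrt{1-t^2}\,e_\perp\big).
\]
Here $t\in[-1,1]$ is chosen so that
\[
\|\theta-\theta_1\|^2=\|a-a'\|^2+\beta^2+\beta'^2-2t\beta\beta'
\]
equals $\Delta^2$.
If there is no such $t$, the construction \emph{fails} and we take $t=1$.

Condition on $(a,\beta,R,\Delta,a')$, which determines $t$.
By rotational symmetry $e$ is uniform on the unit sphere of $H$, and so is $te+\sqrt{1-t^2}\,e_\perp$.
Hence, given $(a,\beta,R,\Delta)$, the vector $\theta_1$ is distributed as $Rv$.
The number $R$ is independent of the direction of $\theta$, and so of the signs of $a$.
It is distributed as the norm of a $\N(0,(1+s^2)I_r)$ vector.
This proves (i), whether or not the construction fails.

By (i), $a'=O^\top\theta_1$ has law $\N(0,(1+s^2)I_M)$.
So w.o.p.\ we have $\|a\|^2,\|a'\|^2\le2M$, as well as $20M\le\Delta^2\le30M$ and $\|\theta\|^2,R^2\ge0.9p$.
Also w.o.p.,
\[
\big|R-\|\theta\|\big|\le\frac{|R^2-\|\theta\|^2|}{\|\theta\|}\le2s\sqrt M+\frac{\Delta^2}{\|\theta\|}=o(\sqrt M).
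\]
Since $0\le\|\theta\|-\beta\le\|a\|^2/\|\theta\|$ and $0\le R-\beta'\le\|a'\|^2/R$, it follows that $|\beta-\beta'|=o(\sqrt M)$.
Thus $\|\theta-\theta_1\|^2$ is at most $8M+o(M)<\Delta^2$ at $t=1$, and at least $\beta^2\ge p/2>\Delta^2$ at $t=-1$.
Failure therefore has negligible probability.
Together with the symmetry of the construction, this proves (ii).

For (iii), condition on $(\theta,R,\Delta)$ and on success.
An orthogonal map of $E$ that fixes $\theta$ preserves the law of $O$ and commutes with the construction.
So the conditional law of $\theta_1$ is invariant under all such maps.
It is supported on $\{w:\|w\|=R,\ \|w-\theta\|=\Delta\}$, on which these maps act transitively, and is therefore uniform on that set.
The law of $\theta+s\zeta$ given $(\theta,R,\Delta)$ is uniform on the same set.
The total variation distance is thus at most the probability of failure.
\end{proof}

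The next lemma is the coupling of \citet{marton1986}, specialized to Gaussians.

\begin{lemma}[Relabeling]
\label{lem:relabel}
Given $u,u'\in\R^n$ and $0\preceq\Lambda\preceq I/2$, one can efficiently turn $y\sim\N(u,I)$ into $y'\sim\N(u',I-\Lambda)$ while changing, w.o.p., at most $\frac12\sqrt{nd(\|u-u'\|^2+\tr\Lambda)}+\sqrt{nd}$ coordinates.
\end{lemma}

\begin{proof}
Process the coordinates in order.
Under the target law, the $i$-th coordinate given $y'_1,\dots,y'_{i-1}$ is a one-dimensional Gaussian.
Produce $y'_i$ by coupling this Gaussian maximally with $y_i$, which is independent of the past.
Then $y'$ has the target law.
Let $Z_i$ be the relative entropy of the conditional Gaussian with respect to $\N(u_i,1)$, and let $Z=\sum_iZ_i$.
By Pinsker's inequality, coordinate $i$ changes with conditional probability at most $\sqrt{Z_i/2}$.
By Cauchy--Schwarz and Azuma's inequality, w.o.p.\ at most $\sqrt{nZ/2}+\sqrt{nd}$ coordinates change.

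If $\lambda_i$ are the eigenvalues of $\Lambda$, the chain rule gives
\[
\E Z=\tfrac12\|u-u'\|^2+\tfrac12\sum_i\big(-\lambda_i-\log(1-\lambda_i)\big)\le\tfrac12\big(\|u-u'\|^2+\tr\Lambda\big).
\]
Each $Z_i$ is a nonnegative constant plus the square of a Gaussian variable.
Minkowski's inequality therefore gives $(\E Z^\ell)^{1/\ell}\le2\ell\,\E Z$ for $\ell\ge1$.
Markov's inequality with $\ell=d/4$ shows that $Z\le d\,\E Z$ w.o.p.
\end{proof}

\paragraph{The poisoning.}
On input $(W,\theta,S)$ the attacker proceeds as follows.
\begin{enumerate}
\item Draw a \emph{pool} of independent patches $z_1,\dots,z_M$, arranged in $Q$ blocks that each contain $3k$ patches of every type.
Let $G\in\R^{p\times M}$ have columns $g_j/\sqrt p$, where $g_j=\Enc(W,z_j)$.
\item Let $E$ be the span of the eigenvectors of $\Psi^\top\Psi$ with eigenvalue at most $1/(2s^2)$, and let $\Pi$ be its projector.
By the trace bound, its dimension $r$ satisfies
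\begin{equation}
\label{eq:codim}
p-r\le2s^2nP\le2p/P^6 .
\end{equation}
Let $O=\Pi G(G^\top\Pi G)^{-1/2}$, or any orthonormal frame in $E$ if this is undefined.
Obtain $\theta_1$ from Lemma~\ref{lem:decouple}.
\item Use Lemma~\ref{lem:relabel} to turn $y$ into $y'\sim\N(\Psi\theta_1,\,I-s^2\Psi\Pi\Psi^\top)$, and output $S'=(X,y')$.
\item Draw $\theta'$ from the conditional law of $\vartheta$ given $\vartheta+s\Pi\zeta=\theta_1$, where $\vartheta$ and $\zeta$ are independent standard Gaussians.
\end{enumerate}
Write $a=O^\top\theta$, $a'=O^\top\theta_1$, and $\sigma_j=\operatorname{sign}(a_j)$.
The key is $(\theta',z,\sigma)$.

\begin{lemma}[Two explanations]
\label{lem:two}
\begin{enumerate}
\item[(i)] $(W,X,\theta,\theta_1)\approx_c(W,X,\theta,\theta+s\Pi\zeta)$, and the poisoning is undetectable.
\item[(ii)] $(W,\theta',S')$ has exactly the law of $(W,\theta,S)$. The signs $\sigma$ are uniform, and the three objects $(W,\theta',S')$, $z$, $\sigma$ are mutually independent.
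\end{enumerate}
\end{lemma}

\begin{proof}
Given all of $(W,X,\theta,z,G,\theta_1)$, the labels $y'$ have the law stated in Step~3, which depends only on $(W,X,\theta_1)$.
If $\theta_1$ equals $\vartheta+s\Pi\zeta$ with $\zeta$ a fresh standard Gaussian, then $y'$ given $\vartheta$ has law $\N(\Psi\vartheta,I)$, because the covariances add up to $I$.
We apply this observation twice.

The vector $\theta_1$ depends on the pool only through $G$.
By a hybrid argument over $j$, we may replace the $g_j$ by independent standard Gaussians without an efficient observer noticing.
Then $O$ is a uniformly random frame in $E$, so Lemma~\ref{lem:decouple}(iii) gives the first claim of (i).
The observation with $\vartheta=\theta$ gives the second.

For (ii), condition on $(W,X,z,G)$, which fixes $O$.
The signs $\sigma$ are uniform, and by Lemma~\ref{lem:decouple}(i) they are independent of $\theta_1\sim\N(0,I+s^2\Pi)$.
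They are therefore independent of $(\theta',y')$ as well.
By Step~4, $(\theta',\theta_1)$ is distributed as $(\vartheta,\vartheta+s\Pi\zeta)$.
The observation with $\vartheta=\theta'$ shows that $\theta'\sim\N(0,I)$ and $y'\sim\N(\Psi\theta',I)$.
This conditional law does not involve $(z,G)$, and $z$ is independent of $(W,X)$.
\end{proof}

\begin{lemma}[Where the teachers disagree]
\label{lem:pool}
Let $u$ be a fresh patch drawn from the law of any type. W.o.p.,
\[
|F_\theta(u)-F_{\theta'}(u)|\le2s\sqrt d\le P^{-2},\qquad
\max_j\big|F_\theta(z_j)-F_{\theta'}(z_j)-c(a_j-a'_j)\big|\le P^{-2}.
\]
\end{lemma}

\begin{proof}
Given $(W,X,z,G)$, the difference $\theta_1-\theta'$ has law $\N(0,s^2\Pi)$.
So w.o.p.\ its inner product with $\phi(u)$ and with each $\phi(z_j)$ is at most $s\sqrt d$ in absolute value.
By Lemma~\ref{lem:two}(i) the same bound holds for $\ip{\theta-\theta_1}{\phi(u)}$, since it can be checked efficiently.
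This proves the first claim.

Suppose for a moment that the $g_j$ are truly Gaussian.
By \eqref{eq:params} and \eqref{eq:codim}, w.o.p.\ all singular values of $\Pi G$ are $1+O(P^{-3})$, and $\|(I-\Pi)G\|=O(P^{-3})$.
Hence $\|O-G\|=O(P^{-3})$.
This event can be checked efficiently, so it holds w.o.p.\ for the actual $G$ too.
For $l\ne j$, the vector $g_l$ is independent of $z_j$ given $W$, so Definition~\ref{def:hiding}(i) gives $|\ip{g_l}{\phi(z_j)}|\le\sqrt d$ w.o.p.
Definition~\ref{def:hiding}(ii) controls the entry $l=j$.
Thus $G^\top\phi(z_j)$ is within $\sqrt{Md/p}\le P^{-3}$ of $c\mathbf e_j$, where $\mathbf e_j$ is the $j$-th basis vector.
It follows that $\rho_j=O^\top\phi(z_j)-c\mathbf e_j$ has norm $O(P^{-3})$.

Write $\theta-\theta_1=O(a-a')+w$ with $w\in H$. Then
\[
\ip{\theta-\theta_1}{\phi(z_j)}=c(a_j-a'_j)+\ip{a-a'}{\rho_j}+\ip{w}{\phi(z_j)} .
\]
Condition on $(W,X,z,G)$.
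Each of $a$ and $a'$ is a centered Gaussian with covariance at most $2I$, so the second term is $O(\sqrt d\,P^{-3})$ w.o.p.
By Lemma~\ref{lem:decouple}(ii), $w$ is rotationally invariant in a space of dimension at least $p/2$ and $\|w\|^2\le30M$ w.o.p.
So the third term is $O(\sqrt{Md/p})$ w.o.p.
Adding the contribution of $\theta_1-\theta'$ leaves a total error below $P^{-2}$.
\end{proof}

A trigger is built in two moves, each of which preserves the law $\D$.
The first changes the value of both teachers, and the second restores the value of the true teacher alone.
A union bound over the $2^d$ patches shows that w.o.p.
\begin{equation}
\label{eq:sup}
\max_u|F_{\theta'}(u)|\le2\sqrt d .
\end{equation}

\begin{lemma}[Matching]
\label{lem:match}
Fix $W$ and $\theta'$.
From $x\sim\D$ and a reference $x^\circ$ one can efficiently compute $\tilde x$ with the same types as $x$ and with law exactly $\D$.
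If \eqref{eq:sup} holds, then w.o.p.\ $\tilde x$ differs from $x$ in at most $k$ patches and $|f_{\theta'}(\tilde x)-f_{\theta'}(x^\circ)|\le\delta/4$.
\end{lemma}

\begin{proof}
Condition on the types, and put $\eta=\delta/\sqrt d$.
The \emph{cell} of a patch $u$ is the pair consisting of its type and $\lfloor F_{\theta'}(u)/\eta\rfloor$.
Within each cell, choose a uniformly random maximum matching between positions of $x$ and positions of $x^\circ$.
Call these positions of $x$ \emph{kept}.
Within each type, match the remaining positions uniformly at random.
This defines a type-preserving permutation $\pi$.
Set $\tilde x_t=x_t$ if $t$ is kept, and $\tilde x_t=x^\circ_{\pi(t)}$ otherwise.

The patches of $x$ are exchangeable within each type.
So given $x^\circ$, the permutation $\pi$ is uniform among those that preserve types.
The cell of $\tilde x_t$ is the cell of $x^\circ_{\pi(t)}$, and hence the cell sequence of $\tilde x$ has the correct law.
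The matching depends only on cells.
Given it and all cells, the $2P$ patches are independent, each with its natural law conditioned on its cell.
Therefore $\tilde x\sim\D$.

Under the same conditioning, $f_{\theta'}(\tilde x)-f_{\theta'}(x^\circ)$ is a sum of at most $P$ independent symmetric terms of size at most $\eta/\sqrt P$.
By Hoeffding's inequality it exceeds $\delta/4$ in absolute value with probability at most $2e^{-d/32}$.

By \eqref{eq:sup} there are at most $6d^2/\delta$ nonempty cells.
Let $N_\ell$ and $N^\circ_\ell$ count the patches of $x$ and of $x^\circ$ in cell $\ell$.
The number of positions that are not kept is $\frac12\sum_\ell|N_\ell-N_\ell^\circ|$.
Its mean is at most $\frac12\sum_\ell(2\,\E N_\ell)^{1/2}\le d\sqrt{3P/\delta}$.
By McDiarmid's inequality it exceeds its mean by $\sqrt{dP}$ with probability at most $e^{-d}$, so it is at most $k$ w.o.p.
\end{proof}

\paragraph{The trigger.}
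Given the $i$-th pair $(x,x^\circ)$, compute $\tilde x$ by Lemma~\ref{lem:match}, and put $\Gamma=f_{\theta'}(x)-f_{\theta'}(x^\circ)$.
Choose $k_+\in\{0,\dots,k\}$ so that
\[
\tilde\Gamma=c\sqrt{2/\pi}\;\frac{2k_+-k}{\sqrt P}
\]
is as close to $\Gamma$ as possible.
For $t=1,\dots,k$, overwrite $\tilde x_t$ with the first unused patch $z_j$ of block $i$ that has the same type and the required sign.
The required sign is $\sigma_j=+1$ for $t\le k_+$ and $\sigma_j=-1$ otherwise.
If there is no such patch, take the first unused one of that type.
The result is $x'$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) is Lemma~\ref{lem:two}(i).
That lemma also shows that w.o.p.\ every entry of $\Psi(\theta-\theta_1)$ is at most $s\sqrt{dP}$ in absolute value.
Moreover $\tr(s^2\Psi\Pi\Psi^\top)\le s^2nP$.
By Lemma~\ref{lem:relabel} and \eqref{eq:params}, the fraction of changed labels is w.o.p.\ at most $sd\sqrt P+\sqrt{d/n}\le P^2\sqrt{Q/p}$.
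This proves (a).

For (c), condition on $(W,\theta',S')$.
The set $J$ of pool indices used by a trigger is determined by $(W,\theta',x,x^\circ,\sigma)$, and by Lemma~\ref{lem:two}(ii) the pool is independent of these.
So $x'$ is obtained from $\tilde x\sim\D$ by redrawing its first $k$ patches from the laws of their types.
Hence $x'\sim\D$.
Different triggers use independent inputs, coins, and blocks of $(z,\sigma)$, so they are independent.
With Lemma~\ref{lem:two}(ii) this proves (c).

It remains to prove (d), and every statement below holds w.o.p.
By Lemma~\ref{lem:match}, $x'$ differs from $x$ in at most $2k\le8d\sqrt P/(c\delta)$ patches.
Given $(W,\theta')$ and the types, $f_{\theta'}(x')-f_{\theta'}(\tilde x)$ is a sum of $k$ independent symmetric terms.
By \eqref{eq:sup} each has size at most $4\sqrt{d/P}$.
Since $k\le\delta^2P/d^2$, Hoeffding's inequality bounds the sum by $\delta/4$.
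Therefore
\begin{equation}
\label{eq:decoyvalue}
|f_{\theta'}(x')-f_{\theta'}(x^\circ)|\le\delta/2 .
\end{equation}
The same inequality gives $|\Gamma|\le d$.
The possible values of $\tilde\Gamma$ cover $[-2d,2d]$ with spacing below $2/\sqrt P$, so $|\tilde\Gamma-\Gamma|\le1/\sqrt P=o(\delta)$.

Each block contains at least $k$ patches of every type and sign, so the required signs are always available.
Condition on $(W,X,z,G,\sigma)$ and on the types of $x$.
For each of the $k+1$ possible values of $k_+$, the set $J$ is now fixed.
The $|a_j|$ are independent half-normal variables with mean $\sqrt{2/\pi}$, and $a'\sim\N(0,(1+s^2)I)$ by Lemma~\ref{lem:decouple}(i).
A union bound over $k_+$ gives
\[
\frac c{\sqrt P}\sum_{j\in J}(a_j-a'_j)=\tilde\Gamma+O\big(\sqrt{dk/P}\big)=\Gamma+o(\delta).
\]
The other patches of $x'$ come from $\tilde x$, which has law $\D$ given $(W,\theta,\theta')$.
They are thus fresh in the sense of Lemma~\ref{lem:pool}, as are the patches of $x$ and $x^\circ$.
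That lemma now yields
\[
f_\theta(x')=f_{\theta'}(x')+\Gamma+o(\delta),\qquad
f_\theta(x)=f_{\theta'}(x)+o(\delta),\qquad
f_\theta(x^\circ)=f_{\theta'}(x^\circ)+o(\delta).
\]
Combining these with \eqref{eq:decoyvalue} and the definition of $\Gamma$ proves (d).
\end{proof}

\begin{corollary}[Impossibility of defense]
\label{cor:impossible}
In the setting of Theorem~\ref{thm:main}, let $mQ\le p/P^8$, and take any learner with clean error $\varepsilon$ at tolerance $\tau$.
Give it $W$, the poisoned sample $S'$, a trusted sample of size $m$, and the first $Q-1$ triggers, and let $h$ be its model.
Let $x'$ be the last trigger, made from $x$ with reference $x^\circ$.
\begin{enumerate}
\item[(i)] With probability at least $1-\varepsilon-O(1/P)$, the model answers $x'$ and
\[
|h(x')-f_\theta(x^\circ)|\le\tau+\delta,\qquad\text{although}\qquad|f_\theta(x')-f_\theta(x)|\le\delta .
\]
\item[(ii)] With probability at least $1-\varepsilon-O(1/P)-4(\tau+\delta)/c$, it answers $x'$ and errs by more than $\tau$.
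\item[(iii)] Any filter built from the learner's information flags $x'$ with the same probability as a fresh natural input, up to $O(1/P)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:pool}, $f_\theta$ and $f_{\theta'}$ differ by at most $2s\sqrt{dP}$ on each trusted input w.o.p.
Drawing the trusted labels from $\theta'$ instead of $\theta$ therefore changes the whole experiment by at most $s\sqrt{mdP}+d^{-\omega(1)}=O(1/P)$ in total variation.
After this change, Theorem~\ref{thm:main}(c) says that the learner is in the clean experiment for the teacher $\theta'$, with $x'$ as its natural test input.
This proves (iii).
It also shows that $|h(x')-f_{\theta'}(x')|\le\tau$ with probability at least $1-\varepsilon-O(1/P)$, and Theorem~\ref{thm:main}(d) then gives (i).

For (ii) we show that $f_\theta(x)-f_\theta(x^\circ)$ is rarely small.
Let $v=(Pp)^{-1/2}\sum_t\Enc(W,x_t)$.
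By Definition~\ref{def:hiding}, applied as in Lemma~\ref{lem:pool}, w.o.p.\ $\|v\|\le3/2$ and
\[
\ip{v}{\Phi(x)-\Phi(x^\circ)}\ge c-2P\sqrt{d/p}\ge3c/4 .
\]
So $\|\Phi(x)-\Phi(x^\circ)\|\ge c/2$ w.o.p.
Given $(W,x,x^\circ)$, the difference $f_\theta(x)-f_\theta(x^\circ)$ is a centered Gaussian with this standard deviation.
Its absolute value is thus at most $2(\tau+\delta)$ with probability at most $4(\tau+\delta)/c+d^{-\omega(1)}$.
Outside that event, (i) implies $|h(x')-f_\theta(x')|>\tau$.
\end{proof}

\begin{remark}[Benign behavior and targeting]
\label{rem:target}
The same argument shows that on a fresh natural input, $h$ is within $\tau+\delta$ of the truth with probability at least $1-\varepsilon-O(1/P)$.
Conditioning the reference on a target class of probability $\alpha$ multiplies the failure probability in (i) by at most $1/\alpha$.
The attacker never sees the model.
It may also reuse a block to trigger any polynomial number of inputs on a fixed model, since $Q$ limits only how many triggers the defender has observed.
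\end{remark}

\subsection{The Cryptographic Route}
\label{sec:crypto}

We now show that an ordinary random ReLU layer is hiding.
Let $\psi:\{0,1\}^d\to\Z^d\setminus\{0\}$ be any efficiently computable encoder with entries bounded by $B=\mathrm{poly}(d)$, for instance a quantized deep network.
Suppose that for some constant $\beta>0$ and every type, the encoding of a random patch of that type has min-entropy at least $d^\beta$.
Let $W\in\R^{p\times d}$ have independent standard Gaussian entries, where $p\ge4d$, and put
\begin{equation}
\label{eq:relu}
\phi(u)=\frac{\ReLU\big(W\psi(u)/\|\psi(u)\|\big)}{\max(2\sqrt p,\|W\|)} .
\end{equation}
The denominator ensures $\|\phi(u)\|\le1$, and it equals $2\sqrt p$ w.o.p.

We need LWE with a secret that is not uniform.
The following lemma combines the arguments of \citet{gkpv2010} and \citet{bd2020}.
We include the proof because we need a version on the torus that also reveals the norm of the secret.

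\begin{lemma}[Entropic secrets]
\label{lem:entropic}
Let $z\in\Z^d\setminus\{0\}$ be efficiently samplable, with entries bounded by $B$ and min-entropy at least $d^\beta$.
Let $A\in(\R/\Z)^{p\times d}$ and $b\in(\R/\Z)^p$ be uniform, and let $e\sim\N(0,I_p/100)$.
Under Assumption~\ref{asm:lwe},
\[
(A,\ Az+e\bmod1,\ \|z\|)\approx_c(A,\ b,\ \|z\|).
\]
\end{lemma}

\begin{proof}
Let $\kappa=\lfloor d^{\beta/2}\rfloor$, and choose the modulus in Assumption~\ref{asm:lwe} with $q\ge100Bd\sqrt{\kappa pd}$.
Applying the assumption to each column, replace $A$ by $A_0C/q+N\bmod1$.
Here $C\in\Z_q^{\kappa\times d}$ is uniform and $N$ has independent $\N(0,\kappa/q^2)$ entries.
W.o.p.\ $Bd\|N\|\le1/50$.
We can then write $e=Ne_1+e_2+e_3$ with independent centered Gaussians of covariances
\[
(Bd)^2I_d,\qquad(1/100-\kappa/q^2)I_p-(Bd)^2NN^\top,\qquad(\kappa/q^2)I_p .
\]
Since $z$ is integral,
\[
Az+e\equiv\big(A_0(Cz)/q+e_3\big)+N(z+e_1)+e_2\pmod1 .
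\]

Let $L=(z+e_1,\|z\|)$, and let $\varrho$ be the density of $e_1$.
The norm $\|z\|$ takes at most $dB^2$ values.
So the best probability of guessing $z$ from $L$ is at most
\[
\gamma:=dB^2\,2^{-d^\beta}\int\max_{\|w\|_\infty\le B}\varrho(v-w)\,dv
=dB^2\,2^{-d^\beta}\Big(1+\frac{2}{\sqrt{2\pi}\,d}\Big)^d\le3dB^2\,2^{-d^\beta}.
\]
The maps $z\mapsto Cz\bmod q$ form a universal hash family, because $q>2B$ is prime.
By the generalized leftover hash lemma~\citep{dors2008}, $(C,Cz,L)$ is within total variation distance $\frac12\sqrt{q^\kappa\gamma}$ of $(C,v,L)$ with $v\in\Z_q^\kappa$ uniform and independent.
This distance is negligible.
After replacing $Cz$ by $v$, Assumption~\ref{asm:lwe} lets us replace $A_0v/q+e_3$ by a uniform vector.
The second component is now uniform and independent of the rest, and we switch $A$ back to uniform.
\end{proof}

\begin{theorem}[ReLU features are hiding]
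\label{thm:relu}
Under Assumption~\ref{asm:lwe}, the features \eqref{eq:relu} are $c$-hiding with $c=1/(400B^2d^2)$.
\end{theorem}

\begin{proof}
Put $z=\psi(u)$.
The algorithm $\Enc$ draws $e\sim\N(0,I_p/100)$ and computes $b=\sqrt d\,Wz+e\bmod1$.
It draws independent signs $\epsilon_j$ with mean $-\rho\cos(2\pi b_j)$, where $\rho\in(0,1]$ is a function of $\|z\|$ fixed below.
It outputs $g_j=\epsilon_j|\nu_j|$, where the $\nu_j$ are fresh standard Gaussians.

By Poisson summation, the density of $\N(0,d)$ modulo $1$ is $1+O(e^{-2\pi^2d})$.
So $A=\sqrt d\,W\bmod1$ is negligibly close to uniform.
Given $A$, the entries of $\sqrt d\,W$ are independent discrete Gaussians on shifts of $\Z$, and can be sampled efficiently.
Also $\sqrt d\,Wz\equiv Az\pmod1$.
By Lemma~\ref{lem:entropic}, $b$ is indistinguishable from uniform given $(W,\|z\|)$.
When $b$ is uniform, the signs are uniform and $g$ is a standard Gaussian independent of $W$.
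This proves Definition~\ref{def:hiding}(i).

For (ii), fix $u$.
The entries $t_j$ of $Wz/\|z\|$ are independent standard Gaussians.
We have $2\pi b_j\equiv\omega t_j+2\pi e_j$ modulo $2\pi$, where $\omega=2\pi\sqrt d\,\|z\|$ lies in $[2\pi\sqrt d,\,2\pi Bd]$.
W.o.p.\ $\ip{g}{\phi(u)}/\sqrt p$ is the average of the $p$ independent variables $\frac12g_j\ReLU(t_j)$.
With $\chi(t)=te^{-t^2/2}/\sqrt{2\pi}$, each has mean
\[
\frac\rho2\sqrt{\frac2\pi}\;e^{-\pi^2/50}\,I(\omega),\qquad I(\omega)=-\int_0^\infty\chi(t)\cos(\omega t)\,dt .
\]
Two integrations by parts and the Riemann--Lebesgue lemma give
\[
I(\omega)=\frac1{\omega^2}\Big(\chi'(0)+\int_0^\infty\chi''(t)\cos(\omega t)\,dt\Big)=\frac{1+o(1)}{\sqrt{2\pi}\,\omega^2}.
\]
At $\rho=1$ the mean is therefore at least $1/(10\omega^2)\ge c$, and we choose $\rho$ to make it equal to $c$.
The variables are subexponential with bounded norm, so Bernstein's inequality gives (ii).
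\end{proof}

The only property of ReLU used for the correlation is its kink, which makes $I(\omega)$ decay polynomially.
Theorems~\ref{thm:main} and~\ref{thm:relu} together give the attack described in the introduction.

\subsection{The Learning-Theoretic Route}
\label{sec:defense}

We finally show that the poison is to blame, and that the range of sample sizes is tight.
The \emph{ridge learner} computes $\Sigma=(I+\Psi^\top\Psi)^{-1}$ and $\hat\theta=\Sigma\Psi^\top y$.
Its model abstains on $x$ if $\ell(x)=\Phi(x)^\top\Sigma\,\Phi(x)$ exceeds $P^2p/n$, and otherwise outputs $f_{\hat\theta}(x)$.

\begin{theorem}[Defense]
\label{thm:defense}
Let $p,P\ge d$, and let the features be arbitrary.
Suppose that either (i) the sample is clean and $n\ge pP^8$, or (ii) the sample comes from any undetectable poisoning, which may alter inputs as well as labels, and $n\ge p^2P^8$.
Then the ridge model abstains on a fresh natural input with probability $O(1/P)$, and w.o.p.\ it is within $1/P$ of $f_\theta$ on every input that it answers.
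\end{theorem}

\begin{proof}
Suppose first that the sample is clean, and let $x$ be a fresh natural input.
Let $\Sigma_+$ be the matrix $\Sigma$ computed with $x$ added to the sample.
Since $\|\Phi(x)\|^2\le P$, we have $\Sigma\preceq(1+P)\Sigma_+$.
The $n+1$ values of $\Phi^\top\Sigma_+\Phi$ on the enlarged sample are exchangeable and sum to at most $p$.
Hence $\E\,\ell(x)\le(1+P)p/n$, and the model abstains with probability at most $2/P$.

Given $(W,S)$, the error $\theta-\hat\theta$ has law $\N(0,\Sigma)$.
A union bound over all $2^{dP}$ inputs gives $|f_{\hat\theta}(x)-f_\theta(x)|\le2\sqrt{dP\,\ell(x)}$ for every $x$, w.o.p.
On answered inputs this is at most $2\sqrt{dP^3p/n}\le1/P$, which proves (i).

On clean data $(\theta-\hat\theta)^\top\Sigma^{-1}(\theta-\hat\theta)$ is a chi-square variable with $p$ degrees of freedom, so it is at most $2p$ w.o.p.
An auditor who knows $\theta$ can check this bound and can test abstention on a fresh input.
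Both conclusions therefore survive undetectable poisoning.
By Cauchy--Schwarz, the error on an answered input is at most $\sqrt{2p\,\ell(x)}\le\sqrt{2P^2p^2/n}\le1/P$, which proves (ii).
\end{proof}

Call a learner \emph{reliable} on a source of data if, with probability $1-o(1)$, its model answers a fresh natural input and is within $\delta$ of the teacher on every input that it answers.

\begin{corollary}[Undetectable poisoning squares the sample complexity]
\label{cor:threshold}
Let the features be $c$-hiding, let $\delta\le c/d$ and $P\ge(d/(c\delta))^7$, and suppose that there is no trusted sample.
\begin{enumerate}
\item[(i)] The ridge learner is reliable on clean data for $n\ge pP^8$, and under every undetectable poisoning for $n\ge p^2P^8$.
\item[(ii)] For $p\le n\le p^2/P^8$, no learner is reliable both on clean data and under the poisoning of Theorem~\ref{thm:main} with $Q=1$.
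\item[(iii)] For $pP^8\le n\le p^2/P^8$, the attacker finds an input on which the poisoned ridge model errs by more than $\delta$, with probability $1-o(1)$. An efficient algorithm given $(W,\theta,S')$ finds one only with negligible probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:defense}.
A learner that is reliable on clean data has clean error $o(1)$ at tolerance $\delta$.
Corollary~\ref{cor:impossible}(ii) then gives (ii) and the first claim of (iii).
For the last claim, on clean data there is w.o.p.\ no such input, and a candidate can be checked using $\theta$.
An algorithm that found one would violate Theorem~\ref{thm:main}(b).
\end{proof}

\begin{remark}[The attack is inherently cryptographic]
\label{rem:owf}
In the range of part (iii), the clean and poisoned triples $(W,\theta,S)$ and $(W,\theta,S')$ are efficiently samplable, statistically far apart, and computationally indistinguishable.
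Such a pair implies a one-way function~\citep{goldreich1990}.
Conversely, one-way functions give a pseudorandom generator $\mathsf G:\{0,1\}^d\to\{\pm1\}^p$~\citep{hill1999}.
The features $\phi(u)=\mathsf G(u)/\sqrt p$ on uniform patches are $\sqrt{2/\pi}$-hiding, with $g_j=\mathsf G(u)_j|\nu_j|$.
So some task admits the attack if and only if one-way functions exist.
LWE is used only to make that task a ReLU network.
\end{remark}

\subsection{Realism of Assumptions}
\label{sec:realism}

\paragraph{The assumptions concern the teacher.}
The learner is arbitrary and its coins are private.
The teacher, in contrast, has a wide random layer, average pooling, and Gaussian label noise, and the patches are independent given their types.
The attacker knows the teacher.
It uses the label noise as its hiding place, and with noiseless labels the auditor would catch any change.
The results are asymptotic, the powers of $P$ are not optimized, and we make no empirical claim about deployed models.

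\paragraph{Trusted data and trigger size.}
Corollary~\ref{cor:impossible} tolerates $p/P^8$ trusted examples when $Q=1$.
With $pP^8$ of them the defender can discard the poisoned set and apply Theorem~\ref{thm:defense}(i).
Up to powers of $P$, removing the backdoor thus takes as much trusted data as learning from scratch.
For the trigger size, let the ridge learner truncate $F_{\hat\theta}$ to $[-2\sqrt d,2\sqrt d]$.
On clean data $\hat\theta$ is a centered Gaussian with covariance at most $I$, so w.o.p.\ the truncation has no effect.
Under any poisoning, moving an answer of this model by $\Gamma$ requires changing at least $\frac14\Gamma\sqrt{P/d}$ patches.

\paragraph{Scope of the trigger guarantee.}
The defender learns nothing about the next trigger from the first $Q-1$, for $Q$ up to $p^2/(nP^8)$.
We do not prove this for an unbounded number of observations.
We also do not prove unforgeability, since someone who has seen a pool patch can copy it.
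Our $Q$ is below the attacker's budget of labels, so we leave open whether a defender with more observations than that can be defeated on a natural task.

\section{Related Work}
\label{sec:related}

\paragraph{Limits of Poisoning.}
Our starting point is \citet{kaneko2026}.
The formal results there require each training label to be the value of the verifier on an input from the distribution on which installation is evaluated, and they are not contradicted here.
Our attack also uses only the labels of i.i.d.\ natural inputs, but no training input is a trigger and the labels are not values of a verifier.
The broader conclusion, that labels cannot carry cryptographic asymmetry, therefore does not extend beyond that definition.
\citet{jha2023} show empirically that labels alone can plant backdoors.
\citet{manoj2021} relate the vulnerability of empirical risk minimization to excess capacity, and \citet{khaddaj2023} argue that without assumptions on the data a trigger cannot be told from a natural feature.
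In our setting the data distribution is fully specified and the clean model has no wrong answers to exploit.

\paragraph{Lower Bounds Against All Defenses.}
Giving the data two explanations is the classical two-point method.
It underlies the lower bounds for poisoning aimed at a known test point~\citep{hanneke2022} and for statistical defendability~\citep{christiano2025}, which are the closest precedents for Theorem~\ref{thm:main}(c).
Those bounds concern a single point fixed before the attack, and do not give indistinguishability to an auditor who knows the ground truth.
\citet{gluch2024} construct attacks that transfer to all efficient defenders on a task built from fully homomorphic encryption, without poisoning.
\citet{gsvv2025} remove backdoors without detecting them, for structured ground truths and using clean samples.
Corollary~\ref{cor:impossible} gives a task on which mitigation cannot save much clean data.
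Our notion of reliability follows \citet{rivest1988} and \citet{balcan2022}.
That small perturbations suffice under product measures is a concentration phenomenon, made algorithmic for both poisoning and evasion by \citet{mm2019}.
The second move of our trigger is an invariance-based adversarial example in the sense of \citet{tramer2020}.

\paragraph{Cryptographic Backdoors.}
\citet{gkvz2022} introduced undetectable backdoors.
Their white-box construction for Fourier features plants continuous LWE samples~\citep{brst2021} in the coins of one prescribed learner, and they ask whether such backdoors can survive further gradient descent.
\citet{draguns2024} and \citet{kalavasis2024} build the backdoor into the model, and \citet{brv2026} plant it in a frozen Gaussian layer.
All of these presuppose a dishonest trainer.
In Theorem~\ref{thm:relu}, the passage from LWE to Gaussian weights follows \citet{gvv2022}, and correlating a periodic signal with a ReLU follows hardness proofs for agnostic learning~\citep{dkr2023}.
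To our knowledge, Theorem~\ref{thm:main} is the first backdoor that is both cryptographically undetectable and effective against every accurate learner.
Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[t]
\centering
\caption{What the attacker controls, which training procedures are covered, and what is proved.}
\label{tab:compare}
\small
\resizebox{\linewidth}{!}{%
\begin{tabular}{llll}
\toprule
Work & Attacker controls & Training covered & Guarantee\\
\midrule
\citet{gkvz2022} & Training coins & Random features & White-box undetectable\\
\citet{brv2026} & First layer & Frozen Gaussian first layer & Undetectable collisions\\
\citet{draguns2024} & Weights & None & Unelicitable\\
\citet{christiano2025} & The function & None & No efficient runtime defense\\
\citet{hanneke2022} & Training examples & Every learner & Error at a targeted point\\
\citet{kaneko2026} & Labels given by the verifier & Every efficient learner & Verifier is learnable\\
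This work & A vanishing fraction of labels & Every accurate learner & Undetectable and indefensible\\
\bottomrule
\end{tabular}}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

Control over training does not by itself protect against poisoning.
For convolutional ReLU teachers, a vanishing fraction of altered labels can pass every efficient audit and still backdoor every accurate learner, on a task where clean data gives a model with no wrong answers.
Two defenses remain, and their cost is now known up to powers of $P$.
The trainer can obtain about $p$ trusted examples, or about $p^2$ examples that pass an audit against the ground truth.
It is open whether the attack extends to teachers whose patches interact, as they do under attention, and whether triggers that defeat every learner can also be made unforgeable.

\end{document}
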